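# Tile Peeling: Polynomial-Time Approximation Schemes for Rectangular Tiling and Tile Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel offloading cuts an image into rectangular tiles and distributes them over devices. This paper optimizes the tiles themselves. We prove that every weighted rectangular tiling of a two-dimensional array can be refined, at a factor 1+ε in total weight, into one that a polynomial-time dynamic program can find. Three results follow. First, minimum-cost tiling has a polynomial-time approximation scheme (PTAS) for every nonnegative cost that is monotone under inclusion. This includes minimizing the number of tiles of bounded load, for which the best previous ratio was 2. Second, for a fixed number of heterogeneous devices with known losses that do not increase under splitting, the optimal total loss is attained using 1+ε times each device's tile budget. Third, the maximum latency of p tiles has a polynomial-time 2-approximation for every monotone subadditive latency. The factor 2 is optimal for this class unless P=NP, and it improves the ratio 17/8 known for additive loads since 2004.**

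***Index Terms*—rectangle tiling, parallel offloading, load balancing, approximation scheme, planar separators**

## I. Introduction

On-device super-resolution can be accelerated by processing pieces of an image in parallel. TileSR [1] does this with a uniform grid. It selects the most difficult tiles and assigns them to devices by a knapsack approximation. Its measurements show that difficulty varies widely within an image, and that both the size and the number of tiles affect quality and latency. They leave open how close an efficient algorithm can come to the *best possible* tiling.

The question is difficult even with identical devices. Let each pixel carry a load. Minimizing the number of tiles under a load bound is the problem DRTILE, and minimizing the largest load of p tiles is RTILE [2]. Their best known polynomial-time ratios are 2 and 17/8, respectively [2], [5], [7]. An approximation scheme faces three challenges.

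First, a dynamic program can enumerate only regions with few corners. The boundaries of such regions cut optimal tiles, and every resulting piece must still be covered.

Second, a small loss at each level of the recursion adds up over unboundedly many levels.

Third, a long stack of parallel tiles can obstruct cuts at many scales. Later cuts must go around it, but lighter stacks make the detours arbitrarily complicated.

Existing techniques leave a gap. Straight recursive cuts can nearly double the number of tiles. Separators with polylogarithmically many corners [8] lead to quasi-polynomial time. Algorithms for rectangle *packing* may discard the rectangles they cut, which a tiling cannot do.

This work presents *tile peeling*. Its analysis has three parts, one for each challenge. We delete tiles one at a time and count all pieces with a corner potential. We mark stacks greedily at geometrically decreasing weights, which makes the costs of all levels summable. Finally, we slice a small random fraction of the stacks' tiles so that short detours exist at every scale simultaneously.

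## II. Motivating Observations

### A. Simple Remainders Suffice

Suppose the tiles of a solution can be deleted one at a time so that every connected piece of the remaining area always has few corners. There are only polynomially many such pieces, so dynamic programming finds a solution at least as good. The task is therefore to prove that near-optimal solutions of this kind exist.

### B. Stacks Pay for Cuts

Suppose we repeatedly mark the tiles met by a segment that avoids marked tiles and meets weight more than c. Afterwards, any segment avoiding marked tiles costs at most c, while each marked stack weighs more than c. A planar separator handles M stacks with about √M segments, so the stacks can pay for it. The difficulty is to route that separator without repeatedly cutting the marked tiles.

## III. System Model and Problem Formulation

### A. System Settings and Models

**Tiles:** The image Ω is an n×n array of unit-square pixels. A *rectangle* is a nonempty subarray, and a *run* is a rectangle of width one or height one. A *tiling* is a partition of Ω into rectangles. Pixels are adjacent if they share a side. A *region* is a nonempty connected pixel set.

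**Corners:** A lattice point is a *reflex corner* of a pixel set X if exactly three of its four pixels lie in X. It counts as one *convex corner* if exactly one does, and as two if exactly two diagonal pixels do. Write rf(X) and cv(X) for these counts, and put

$$\psi(X)=\tfrac14\big(\mathrm{cv}(X)+3\,\mathrm{rf}(X)\big).$$

Let ρ(X) be the minimum number of rectangles that partition X. Appendix A verifies two elementary facts.

- **(F1)** ρ(X) ≤ ψ(X). If X is a region, then cv(X) ≤ rf(X)+4, so ρ(X) ≤ rf(X)+1.
- **(F2)** Deleting a rectangle Q ⊆ X increases ψ by at most 3. Every reflex corner of a component of X∖Q is a reflex corner of X or a corner of Q.

**Peeling:** A tiling is *k-peelable* if its tiles can be deleted one at a time so that, at every moment, each component of the remaining area has at most k reflex corners.

### B. Problem Formulation

All functions on rectangles take rational values or ∞, and are given as tables or computable in polynomial time.

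**ℙ₁ (minimum-cost tiling).** The cost f ≥ 0 satisfies f(Q′) ≤ f(Q) whenever Q′ ⊆ Q. Find a tiling of minimum total cost. DRTILE is the case where f is 1 on rectangles within the load bound and ∞ elsewhere.

**ℙ₂ (joint tiling and offloading).** There are D devices. Device d accepts at most K_d tiles and C_d pixels, and incurs loss e_d(Q) on a tile Q. We assume that splitting does not increase loss: Σ_j e_d(Q_j) ≤ e_d(Q) for every partition of Q into rectangles. Find a tiling and an assignment of minimum total loss.

For example, e_d may sum per-pixel quality losses, with value ∞ when a monotone latency exceeds a deadline. Local interpolation can be one of the devices, so ℙ₂ includes the choice of which tiles to offload. With D=1 and squared deviation from the tile mean, ℙ₂ is the two-dimensional histogram problem [3].

**ℙ₃ (minimum latency).** The finite latency f ≥ 0 is monotone under inclusion. It is also subadditive: f(Q) ≤ f(Q′)+f(Q″) when a straight cut divides Q into Q′ and Q″. Find at most p tiles minimizing the largest latency. RTILE is the additive case.

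## IV. Tile Peeling Algorithm

Call a region with at most k reflex corners a *state*. By (F1), a state is a union of at most k+1 rectangles, so there are n^{O(k)} states.

**Algorithm 1: Optimal k-Peelable Tiling**

1. Process the states P in increasing order of area.
2. For each rectangle Q ⊆ P such that all components of P∖Q are states, combine the tile Q with the stored solutions of these components.
3. Store the best combination for P, and finally return the solution for Ω.

By induction, this returns a cheapest k-peelable tiling. For ℙ₂, step 2 also chooses a device for Q. We then store one solution for each vector of tile counts and pixel counts, and combine the components one at a time. The number of arithmetic operations is n^{O(k+D)}.

For ℙ₃, we try every value τ of f. We run Algorithm 1 with cost 1 on rectangles of latency at most τ and cost ∞ elsewhere. We return the solution for the smallest τ that uses at most p tiles.

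## V. Performance Analysis

### A. Main Guarantees

**Theorem 1 (Peelable Refinement):** *For every ε>0 there is k=k(ε) with the following property. Given any tiling with tile weights w ≥ 0, each tile t can be divided into n_t rectangles so that the resulting tiling is k-peelable and*

$$\sum_t w(t)\,n_t\le(1+\varepsilon)\sum_t w(t).$$

*Proof.* See Appendix F. □

**Theorem 2 (Approximation Schemes):** *Fix ε>0.*

*(a) ℙ₁ has a deterministic polynomial-time (1+ε)-approximation.*

*(b) Fix D. Given an instance of ℙ₂ with finite optimum, a deterministic polynomial-time algorithm finds a solution whose loss is at most that optimum. It gives device d at most C_d pixels and at most (1+ε)K_d tiles.*

*Proof.* See Appendix G. □

**Theorem 3 (Latency Ratio):** *ℙ₃, and in particular RTILE, has a deterministic polynomial-time 2-approximation. For ℙ₃, every smaller ratio is NP-hard.*

*Proof.* See Appendix H. □

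The rest of this section sets up the proof of Theorem 1. These constructions occur only in the analysis. Fix a tiling with positive weights of total W.

### B. Stacks and Links

**Stacks:** Put c_i=W/2^i and perform rounds i=0,1,…,h, where c_h is smaller than every tile weight. In round i, as long as some run meets only unmarked tiles and their total weight exceeds c_i, mark those tiles. They form a *stack of round i*. Extend the run fully across its two end tiles and call it the stack's *spine*. A one-pixel run is regarded as vertical.

Round 0 marks nothing, and after round h every tile is marked. A run is *free at round i* if it meets no tile marked in rounds up to i. The tiles it meets then weigh at most c_i. Let N_i count the stacks of rounds up to i. A stack of round j weighs more than c_j, and Σ_{i≥j}c_i ≤ 2c_j. Hence

$$\sum_i c_iN_i\le 2W. \tag{1}$$

**Darts:** The *axis* of a stack is the midline of its spine, shortened by 1/8 at each end. Each spine pixel has a *position* on the axis. It lies 1/4 above the pixel's bottom if the axis is vertical, and 1/4 from its left side otherwise. A *dart* is a position together with a direction perpendicular to its axis. The darts with a common axis and direction form a linearly ordered *side*.

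We also place four disjoint axes, called *exits*, outside Ω, so that every horizontal or vertical ray from Ω meets one of them perpendicularly. Exits have no darts.

**Links:** At round i, each dart a on a stack of round at most i has a *link*. The link leaves the tile of a in the direction of a. It goes straight until it reaches an exit or enters a tile t′ marked by round i.

- If the axis through t′ is perpendicular to the motion, the link continues straight to that axis.
- Otherwise, it advances to the coordinate of the position in the first row or column of t′ that it entered, and turns toward that position.

Let T_i(a) be the dart at the link's end that points onward across the axis. It is undefined if the link reaches an exit. Two properties are immediate.

- **(L1)** A link meets axes only at its ends, and these axes are different. Indeed, the tiles of a vertical stack occupy disjoint sets of rows, and similarly for horizontal stacks.
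- **(L2)** If a and T_i(a) both lie on stacks of rounds at most j ≤ i, then a has the same link at round j.

**Branches:** Two consecutive darts are *parallel* if their links reach the same axis from the same side, and the closed curve formed with the two axis intervals encloses no axis endpoint. A *branch* is a maximal interval of darts in which consecutive darts are parallel. Let ℬ_i be the partition into branches at round i.

For a partition 𝒫 refining ℬ_i, let 𝒫^u classify each dart a by the sequence of parts containing a, T_i a, …, T_i^{u−1}a. The sequence stops early at an exit.

**Lemma 1 (Branch Count):** *There are O(N_i) branches at round i, and T_i is weakly monotone on each branch where it is defined. If 𝒫 refines ℬ_i and consists of intervals, then 𝒫^u consists of at most 5^u|𝒫| intervals.*

*Proof.* See Appendix B. □

### C. Random Caps

Fix 0<δ≤1/2 and an integer R with (1−δ)^R ≤ δ. Put

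$$q_t=\lceil 2^t/\delta\rceil,\qquad L_0=1,\qquad L_r=L_{r-1}\,(2q_{L_{r-1}}+5),\qquad L=L_R.$$

Let a be a dart on a stack of round j. Its *window* is a, T_j a, …, T_j^{L−1}a, stopped at an exit. The *atoms of round j* are the parts of ℬ_j^L that lie on stacks of round j.

Let 𝒫_j be the common refinement of ℬ_j and all atoms of rounds up to j. The *classes of round j* are the parts of 𝒫_j^L, formed with T_j, that lie on stacks of round j. All windows starting in one class visit the same sequence of atoms.

We *cap* positions by three rules.

- **(C1)** Choose each atom independently with probability δ, and cap its positions.
- **(C2)** Cap every class whose windows meet at least R distinct atoms, none of them chosen.
- **(C3)** Let t ≤ L. Let I be a part of ℬ_j^{2t} on a stack of round j, such that g=T_j^{2t} is a nondecreasing map from I into its own side. Number that side by consecutive integers. Put z_0=min I, and put z_{u+1}=max{g(z_u), z_u+1} as long as z_u∈I. Call I∩[z_u,z_{u+1}) block u. Choose σ uniformly modulo q_t, and cap the blocks congruent to σ, σ+1, σ+2 or σ+3. Do the same with the order reversed.

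A tile is *sliced* if all positions of its stack inside it are capped. We divide a sliced tile into its spine part and at most two side parts. A *bar* is a maximal union of spine parts of consecutive sliced tiles in one stack.

The *solids* at round i are the bars, side parts and unsliced tiles of the stacks of rounds up to i. They are rectangles that partition the marked area. The set Z_i of *centers* consists of the pixels containing the first or last position of a branch or class of some round j ≤ i. It includes both end pixels of every spine present at round i.

**Lemma 2 (Cap and Center Cost):** *We have Σ_i c_i|Z_i| = O(25^L W). For some outcome of the random choices, the sliced tiles weigh at most 20δW.*

*Proof.* See Appendix C. □

Fix such an outcome.

### D. Detours and Separators

An *object* at round i is a solid or a free run. A *chain* is a sequence of objects in which consecutive ones overlap or are adjacent. A *loop of length ℓ* is the union of a chain of at most ℓ objects whose interior contains a closed curve enclosing an axis endpoint. Here "enclosing" means that the endpoint lies in a bounded component of the curve's complement.

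**Lemma 3 (Short Detours):** *There is ℓ=O(L) such that, at every round i, every solid is joined by a chain of at most ℓ objects to a center in Z_i, to the outside of Ω, or to a loop of length ℓ.*

*Proof.* See Appendix D. □

Given a region F and a round i, fix a minimum rectangle partition of B∩F for each solid B. Call its members *fragments*. A rectangle in F is *admissible* if it is a fragment or a free run.

**Lemma 4 (Separator):** *Let the region F have at most M reflex corners and at most M pixels of Z_i, where M ≥ 1. For any two nonnegative weightings of its pixels, there is a nonempty family of at most s=O(ℓ³√M) disjoint admissible rectangles whose deletion leaves components with at most half of each total weight.*

*Proof.* See Appendix E. □

**Discussion:** Lemma 3 is the central step. One set of caps supplies short detours in *all* rounds, so no marked tile pays repeatedly. Lemma 4 converts these detours into separators of size o(M), and Lemma 2 pays for them. The resulting k(ε) is enormous. The algorithms establish polynomial-time approximability and are not proposed for deployment.

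## VI. Related Work

**Rectangle Tiling:** Khanna, Muthukrishnan and Paterson [2] studied RTILE and DRTILE and proved them NP-hard. A sequence of improvements, surveyed in [7], led to Paluch's ratio 17/8 for RTILE [5]. That ratio is tight against the lower bound given by the average load and the largest entry. The best published hardness factor for additive loads is 4/3 [6]. For DRTILE and histograms, earlier polynomial-time algorithms lose a constant factor in the number of tiles, with factor 2 obtained through binary space partitions [2]–[4].

**Rectangle Packing:** Dynamic programming over simple polygons is due to Adamaszek and Wiese [8], who obtained a quasi-polynomial scheme for maximum weight independent set of rectangles. Mitchell [9] and Gálvez et al. [10] obtained constant ratios for the unweighted problem. Our links are related to their fences.

According to [11], Kisfaludi-Bak has recently proposed a PTAS for the weighted packing problem. We have not seen that proof and do not use it, so some ideas may overlap. Theorem 1 also implies such a PTAS, for which we claim no priority. Tiling requires its stronger conclusion, which bounds the number of pieces of the cut rectangles.

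**Techniques:** Rule (C3) uses shifting [13] in the manner of the marker lemmas of symbolic dynamics [14]. Lemma 4 uses the treewidth bound of Demaine, Fomin, Hajiaghayi and Thilikos [12].

## VII. Conclusion

Every planar rectangular tiling is close to a peelable one. This gives a PTAS for monotone tiling costs, optimal loss with slightly enlarged tile budgets on a fixed number of devices, and a polynomial-time factor 2 for monotone subadditive latency. Practical running times, an unbounded number of heterogeneous devices, and three-dimensional tiles are not addressed here.

## Appendix

### A. Proof of (F1) and (F2)

From each remaining reflex corner, draw a vertical chord until it meets the boundary or an earlier chord. Each chord removes a reflex corner and adds at most three convex corners. The final pieces are rectangles, so there are at most ψ(X) of them. For a region, counting boundary turns gives cv−rf=4(1−number of holes).

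When Q is deleted, the contribution of a lattice point to ψ can increase only at a corner of Q, and there by at most 3/4. At a reflex corner of a component of X∖Q, the fourth pixel lies outside X or in Q. In the latter case the point is a corner of Q. □

### B. Proof of Lemma 1

Consider the rightward darts. The other three directions are symmetric. Away from the axes, their links overlap only in final vertical portions inside a tile. Nesting these portions slightly makes the links disjoint arcs. Contracting each axis gives a loopless plane multigraph on N_i+4 vertices.

Two consecutive darts define a corner of a face. They are parallel unless one of the following holds:

- the face is unbounded;
- the face has degree greater than two;
- the face contains another vertex;
- the face has an axis endpoint in its other corner.

By Euler's formula there are O(N_i) such corners, and hence O(N_i) branches.

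If a branch leads to a vertical axis, its links preserve rows. If it leads to a horizontal axis, the tile hit in one row also covers all rows between that row and the axis. Links in rows nearer to the axis therefore stop no farther to the right. This proves monotonicity.

No rightward arc can end between the ends of two consecutive parallel rightward arcs, since it would have to start inside their closed curve. So each gap between consecutive darts lies between the images of at most four parallel pairs, one for each direction. Preimages of intervals under monotone maps are intervals. It follows that |𝒫^{u+1}| ≤ |𝒫|+4|𝒫^u|, which proves the last claim. □

### C. Proof of Lemma 2

By Lemma 1, round j has O(5^L N_j) atoms and O(25^L Σ_{j′≤j}N_{j′}) classes. For any nonnegative sequence x_j,

$$\sum_i c_i\sum_{j\le i}x_j\le2\sum_j c_jx_j .$$

Applying this twice, followed by (1), bounds Σ_i c_i|Z_i|.

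A position carries two darts. For each of them, (C1) applies with probability δ. Rule (C2) applies with probability at most (1−δ)^R ≤ δ, because the dart's window is fixed. Rule (C3) applies with probability at most Σ_t 8/q_t ≤ 8δ. So each position is capped with probability at most 20δ, and the same bound holds for a tile being sliced. □

### D. Proof of Lemma 3

Fix i. Call two points *near* if a chain of O(L) objects joins them. Call a point *good* if it is near a center, the outside of Ω, or a loop of length O(L). We concatenate such relations only a constant number of times.

A link is covered by a chain of O(1) objects. So is any fully capped interval of an axis, because all tiles strictly between its end tiles are sliced and one bar passes through them. Every solid is within O(1) objects of a position. It therefore suffices to show that every position is good.

Remove from the plane the endpoints of all axes present at round i, including the exits, and pass to the universal cover. The open axes lift to disjoint lines. These divide the cover into simply connected *rooms*, and the incidence graph of rooms and lines is a tree. By (L1), a link lifts to an arc across one room, joining two different lines. An orbit of T_i lifts to a non-backtracking path in this tree. Links from one branch, lifted from the same line, end on the same line.

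**Step 1: Orbits with few atoms.** We claim that if L_r consecutive darts of a T_i-orbit meet at most r ≤ R atoms, then one of them lies on a loop of length O(L).

We use induction on r. The case r=0 is vacuous. Let j be the largest round among the stacks visited, and let J be a visited atom of round j. By (L2), the sequence is also a T_j-orbit.

If some L_{r−1} consecutive darts avoid J, apply the induction hypothesis to them. Otherwise, some x∈J occurs among the first L_{r−1} darts, and T_j^t x∈J for some 1 ≤ t ≤ L_{r−1}. By the definition of an atom, the branch sequence of x is t-periodic for its first L+t entries.

Consider the darts x_u=T_j^{2tu}x for 0 ≤ u ≤ q_t+1. By the choice of L_r, they all occur in the given sequence and lie in one part I of ℬ_j^{2t}. On I, the map g=T_j^{2t} is the square of a monotone map, so it is nondecreasing. Thus (C3) applies to I, and the sequence (x_u) is monotone.

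Either two consecutive terms coincide or, by symmetry, the sequence is strictly increasing. Suppose the latter. If x_u lies in block v, then z_{v+1} ≤ g(x_u) ≤ z_{v+2}. Hence each step raises the block index by one or two. One of x_0,…,x_{q_t−1} therefore has index congruent to σ or σ+1, and the whole interval from it to the next term is capped.

In either case, 2t links and a capped interval, possibly a single point, form a closed curve. Its lift is not closed, since the orbit does not backtrack. So the curve is not contractible and must enclose an axis endpoint. It avoids lattice points and crosses pixel sides transversally, so it lies in the interior of the O(L) objects covering it. This proves the claim.

**Step 2: Darts followed only by stacks that are no newer.** Let a lie on a stack of round j. Suppose the first L darts of its T_i-orbit lie on stacks of rounds at most j. We claim that a is good.

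By (L2), these darts form the window of a. If they meet fewer than R atoms, Step 1 applies. Otherwise, they meet an atom capped by (C1), or the class of a is capped by (C2). The ends of atoms and classes are centers, so a is near a center.

**Step 3: Trapping.** Suppose two links cross a room between lines λ and μ. Then a link in that room which starts on λ, weakly between their ends on λ, either meets one of them or ends on μ between their other ends.

Indeed, it cannot return to λ. Any other endpoint would make its ends alternate with those of one of the two links along the boundary of the room. Arcs with alternating ends in a simply connected planar domain intersect.

**Step 4: An arbitrary dart.** Follow any dart a_0 to a_1,…,a_{2L} under T_i. Whenever an orbit of O(L) steps that we consider reaches an exit, we are done, so we ignore this case. Let a_m lie on a stack of the largest round in this sequence. If m ≤ L, Step 2 applies to a_m.

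Suppose m>L. Let b_0 be a_m with its direction reversed, and put b_t=T_i^t b_0. We show that either a_m is good, or b_t lies on the stack of a_{m−t} for every t ≤ L. In the second case Step 2 applies to b_0, which finishes the proof.

Starting from one common point, lift two paths: the reversed path α through a_m, a_{m−1}, …, and the path β through b_0, b_1, …. Let α meet the line λ_t at x_t, and let y_t be the lifted position of b_t. Suppose that y_u∈λ_u for all u ≤ t, but y_{t+1}∉λ_{t+1}, where t<L.

Every position between x_t and y_t is near a_m. To see this, follow its links back through the rooms toward λ_0. By Step 3, in each room it either meets α or β, or stays between them. Since x_0=y_0, it meets one of them within t links.

Now consider the darts at x_t and y_t pointing into the room toward λ_{t+1}. If they lie in different branches, a branch end lies between them. That end is a center near a_m, and we are done.

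Otherwise, the link of x_t ends on the same line as the link of y_t, and this line is not λ_{t+1}. But the link of a_{m−t−1} runs from λ_{t+1} to x_t. The links of the two ends of its branch also run from λ_{t+1} to λ_t, and by monotonicity x_t lies weakly between their ends. By Step 3, the link of x_t meets one of these two links. That link starts at a center, so a_m is again good. □

### E. Proof of Lemma 4

We partition the pixels of a slightly enlarged image into connected *nodes*. Their adjacency graph G is a contraction of a grid, so it is planar.

**Terminals.** The following nodes are terminals:

- every component of the complement of F;
- every fragment containing a center;
- every fragment of a nonrectangular component of B∩F, where B is a solid.

There are O(M) terminals. The lexicographically first pixel of a bounded complementary component has a corner of F at its lower left, so (F1) bounds the first kind. For the third kind, every reflex corner of B∩F is a reflex corner of F and belongs to only one solid, so (F1) again applies.

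**Loop nodes.** Choose a maximal family of pairwise disjoint loops of length ℓ that lie in F and avoid all terminals. Make each of them a node. Such a node separates two terminals in G. One is the outer complementary component. The other is the terminal containing the enclosed axis endpoint, whose pixel is a center. Call terminals and loop nodes *sources*.

**Remaining nodes.** A *local object* is a fragment, or a maximal horizontal or vertical free run within F. We claim that every local object is joined to a source by O(ℓ) local objects.

A fragment that is not a whole solid is a terminal or is adjacent to the complement of F. For a whole solid, follow the chain of Lemma 3, continuing through its loop if it ends at one. If all of this stays in F, it reaches a terminal or, by maximality, a chosen loop. Otherwise, stop at the first object not contained in F, which is within one further local object of a terminal. Finally, a maximal free run is adjacent to a fragment or to the complement of F. This proves the claim.

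Starting with the sources, repeat three phases: horizontal runs, vertical runs, and fragments. In each phase, consider every local object of that kind which overlaps or is adjacent to the area covered before the phase. Make each component of its uncovered part a node. Objects of one kind are disjoint, so each new node is adjacent to a node of an earlier phase. After O(ℓ) phases everything is covered.

Thus every node of G is within distance r=O(ℓ) of a source. Each node in F is an admissible rectangle or a loop. A loop consists of at most ℓ whole solids and free runs, so it splits into O(ℓ²) disjoint admissible rectangles.

**Treewidth.** We use the following result [12]. If every vertex of a planar graph is within distance r of a set of m vertices, then its treewidth is O((r+1)√m).

Consider a block H of G, meaning a maximal connected subgraph without a cut vertex. Each vertex of G has a *gate* in H, the unique vertex through which it attaches to H. A loop node y separates two terminals. At least one of them lies in a component of G−y that avoids H−y, and this terminal has the same gate as y.

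Hence every vertex of H is within distance r, inside H, of the gate of a terminal. So H has treewidth O(ℓ√M). The treewidth of G is the maximum over its blocks and obeys the same bound.

For any vertex weighting, some bag of a tree decomposition leaves only components with at most half of the total weight. Take one such bag for each weighting. Discard the nodes outside F and split the loop nodes into admissible rectangles. If the family is empty, add any one admissible rectangle. □

### F. Proof of Theorem 1

It suffices to treat positive weights. The general case follows by a limit, since there are finitely many refinements and k does not depend on w. Assume ε ≤ 1 and put δ=ε/80. This fixes L and ℓ. Since s=O(ℓ³√M), we can choose M, depending only on ε, so that 4s ≤ M/2 and

$$\frac{48s}{M}\sum_i c_i|Z_i|\le\frac{\varepsilon W}{2}. \tag{2}$$

Here we used Lemma 2.

**The peeling order.** Let X be the undeleted area, initially Ω. We maintain that each component of X has at most M reflex corners. At the start of stage i, each component also contains at most M pixels of Z_i. This holds for i=0 because Z_0 is empty.

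In stage i<h, as long as a component F contains more than M pixels of Z_{i+1}, apply Lemma 4 at round i and delete the resulting rectangles. One weighting counts the pixels of Z_{i+1}. The other assigns each reflex corner of F to one of its three pixels. By (F2), each new component has at most M/2+4s ≤ M reflex corners.

In stage h, apply Lemma 4 in the same way, balancing only reflex corners, until nothing remains. There are no free runs at round h.

The new tiles are the nonempty intersections of the deleted rectangles with the original tiles. Only free runs and fragments of bars can give more than one new tile. Both are runs, and we delete their tiles in order from one end. The deleted part of a run is then always a rectangle. By (F2), no component ever has more than M+4s reflex corners. So the new tiling is 2M-peelable.

**Number of separators.** Suppose a component contains m>M pixels of Z_{i+1}. Then it and its descendants use at most 2m/M−1 separators in stage i. This follows by induction, since each child has at most m/2 such pixels. If two or more children exceed M, sum their bounds. If one does, the total is at most m/M. If none does, the total is 1. Thus stage i<h uses at most 2|Z_{i+1}|/M separators.

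**Number of pieces.** Fix a tile t of round j. Before stage j, track the number of its deleted pieces plus ψ(t∩X). This quantity starts at 1. By (F2), it increases by at most 4 whenever a deleted free run meets t, and it is otherwise unchanged. Let 1+e_t be its value at the start of stage j.

A free run deleted in stage i meets tiles of total weight at most c_i=2c_{i+1}. Hence

$$\sum_t w(t)e_t\le\sum_{i<h}\frac{2|Z_{i+1}|}{M}\cdot s\cdot4c_i\le\frac{16s}{M}\sum_i c_i|Z_i|. \tag{3}$$

From stage j on, let B range over the parts of t. There is one part if t is unsliced, and there are at most three otherwise. Track the number of deleted pieces plus Σ_B ρ(B∩X). Initially each summand is at most ρ(t∩X) ≤ ψ(t∩X), because intersecting a rectangle partition with B gives a rectangle partition.

This quantity never increases. Deleting a fragment of an unsliced tile or side part removes one member of a minimum partition. Deleting a fragment of a bar removes whole components of the remaining spine parts, and each of these components is a rectangle.

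Therefore n_t ≤ 1+e_t for unsliced tiles, and n_t ≤ 3(1+e_t) for sliced tiles. By Lemma 2, (2) and (3),

$$\sum_t w(t)n_t\le W+40\delta W+3\sum_t w(t)e_t\le(1+\varepsilon)W.$$

This proves the theorem with k=2M. □

### G. Proof of Theorem 2

(a) Apply Theorem 1 to an optimal tiling of finite cost, with w=f. By monotonicity, the refinement costs at most 1+ε times the optimum. Algorithm 1 finds a tiling at least as good.

(b) Discard devices with K_d=0. In an optimal solution, give each tile of device d weight 1/K_d, so that the total weight is at most D. Apply Theorem 1 with parameter ε/D, and keep every piece on its original device. Then Σ_t w(t)(n_t−1) ≤ ε, so device d receives at most εK_d additional tiles. Pixel counts are unchanged, and the loss does not increase. Algorithm 1 optimizes over all peelable solutions within these budgets. □

### H. Proof of Theorem 3

We first show that any tiling with m ≥ 2 tiles and maximum latency τ yields one with at most 51m/52 tiles and maximum latency at most 2τ.

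Divide the interior tile boundaries into *walls*. These are the maximal horizontal segments, and the maximal vertical segments broken at four-way crossings. On each side of a wall, the sides of the incident tiles partition the wall exactly. Each wall end accounts for two tile corners, and only the four corners of Ω remain. Hence there are m−1 walls.

Say that two walls conflict if they bound a common tile. There are at most 6m conflicts. By Turán's theorem, some conflict-free family contains at least (m−1)²/(13m) ≥ m/52 walls.

Take a wall in this family, with a tiles on one side and b on the other. Erase it, and extend the boundaries between these tiles across it, through the tiles on the opposite side. The a+b tiles are replaced by at most a+b−1 rectangles. Each new rectangle consists of one piece from each side, so its latency is at most 2τ. The chosen walls involve disjoint sets of tiles, so all these replacements can be made together.

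Now let τ* be the largest value of f not exceeding twice the optimum. Use Theorem 2(a) with ε=1/52 and threshold τ*. If the optimal tiling has 2 ≤ m ≤ p tiles, the result has at most (53/52)(51/52)m<p tiles. If m=1, the result has one tile. The threshold search therefore returns a 2-approximation.

For hardness, it is NP-hard to decide whether an array with nonnegative loads has a tiling by at most p tiles within a given load bound [2]. Define f to be 1 on rectangles within the bound and 2 on all others. This function is monotone and subadditive. Any ratio below 2 would decide the instance. □

## References

[1] N. Chen, S. Zhang, Y. Liang, J. Wu, Y. Chen, Y. Yan, Z. Qian, and S. Lu, "TileSR: Accelerate on-device super-resolution with parallel offloading in tile granularity," in *IEEE INFOCOM*, 2024.

[2] S. Khanna, S. Muthukrishnan, and M. Paterson, "On approximating rectangle tiling and packing," in *SODA*, 1998.

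[3] S. Muthukrishnan, V. Poosala, and T. Suel, "On rectangular partitionings in two dimensions: Algorithms, complexity, and applications," in *ICDT*, 1999.

[4] P. Berman, B. DasGupta, and S. Muthukrishnan, "Exact size of binary space partitionings and improved rectangle tiling algorithms," *SIAM J. Discrete Math.*, vol. 15, no. 2, 2002.

[5] K. Paluch, "A 2 1/8-approximation algorithm for rectangle tiling," in *ICALP*, 2004.

[6] G. Głuch and K. Loryś, "4/3 rectangle tiling lower bound," arXiv:1703.01475, 2017.

[7] P. Ghosal, S. M. Meesum, and K. Paluch, "Rectangle tiling binary arrays," arXiv:2007.14142, 2020.

[8] A. Adamaszek and A. Wiese, "Approximation schemes for maximum weight independent set of rectangles," in *FOCS*, 2013.

[9] J. S. B. Mitchell, "Approximating maximum independent set for rectangles in the plane," in *FOCS*, 2021.

[10] W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Reddy Pittu, and A. Wiese, "A (2+ε)-approximation algorithm for maximum independent set of rectangles," arXiv:2106.00623, 2021.

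[11] "A constant approximation in deterministic O(n log n) time for maximum independent set of rectangles," arXiv:2612.44760, Section 1.1.

[12] E. D. Demaine, F. V. Fomin, M. Hajiaghayi, and D. M. Thilikos, "Fixed-parameter algorithms for (k,r)-center in planar graphs and map graphs," *ACM Trans. Algorithms*, vol. 1, no. 1, 2005.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[14] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.
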